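# Active Roll-outs in Arbitrary State Spaces: Which Policy Classes Can Be Learned in One Life?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner that faces irreversible actions can protect itself by requesting roll-outs from its current state, at the price of one time step per simulated transition. In a finite Markov decision process (MDP) it can eventually test every state. We study arbitrary state spaces, where no state need repeat and a single error of generalization may be fatal. The learner has no mentor and no metric. It knows a class that contains an optimal policy. We assume bounded transition densities, bounded bias and sharp action-gaps.

We show that learnability is governed by the Vapnik–Chervonenkis (VC) entropy $\mathcal E_n$ of the class, with a threshold at $n/\log n$. If $\sum_n\mathcal E_n/n^2<\infty$, then for every $\varepsilon$ some learner has active regret at most $\varepsilon T$ in every such MDP, at all horizons $T$ outside a bounded number of dyadic intervals. Conversely, for an atomless reference measure, such a guarantee forces $\mathcal E_n=o(n/\log n)$. For state aggregations the exact criterion is finite Shannon entropy. For VC dimension $d$ there are $\tilde O(d)$ exceptional intervals, and $\Omega(d)$ can be unavoidable. Roll-outs collected in advance fail even for threshold policies.

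**Keywords:** Reinforcement learning, Regret analysis, Multi-chain, Roll-outs, VC entropy.

## 1. Introduction

Most regret bounds in Reinforcement Learning rely on the learner being able to recover from its mistakes. We consider an agent that has one trajectory in a multi-chain MDP, where an action may lower its long-run reward for good. Without outside information, such an agent suffers linear regret.

Maillard, Mann, Ortner and Mannor (2019) proposed a weak form of outside information. The learner may pause and watch a roll-out, from its current state, of a policy of its choice. Every simulated transition uses up one step of its life, and the resulting loss is called *active regret*. They studied finite MDPs with sharp action-gaps.

**Motivation.** In a finite MDP the learner can afford to test each state before trusting it. When states do not repeat, testing them all takes a constant fraction of the time, or more. A learner with small active regret must therefore act *untested* in almost every state it meets, and it must not be fatally wrong even once. We ask what prior knowledge makes this possible.

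**Other types of external information.** Kosoy (2019) and Plaut, Liévano-Karim, Zhu and Russell (2026) let the learner consult a mentor. The latter obtain sublinear regret relative to the mentor on infinite state spaces. They assume *local generalization*, meaning that a known metric lets the mentor's advice be transferred to nearby states. Roll-outs require no competent agent to be available. We also assume no continuity, so a fatal state-action pair may lie arbitrarily close to a safe one.

**Setting.** The learner knows a policy class $\Pi$ containing an optimal policy, and a measure $\mu$ with respect to which transitions have bounded densities. The set of fatal state-action pairs need not belong to any known class. We keep a version of the sharp action-gap condition of Maillard et al., and need neither their mobility assumption nor a smallest transition probability.

**Previous work.** Our main tool descends from the halving algorithm (Littlestone, 1988) and from the use of shattering probabilities by Hanneke (2012). The closest idea is due to Goel, Hanneke, Moran and Shetty (2023). They use such probabilities to predict in any VC class with few mistakes, while rarely abstaining on points from a known distribution. In their model, labels are free and mistakes are survivable. We replace their potential by the VC entropy itself, and we must also pay for noisy labels, survive the mistakes and collect reward.

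That active queries can beat passive sampling without a uniform rate was discovered by Balcan, Hanneke and Vaughan (2010). Our estimates of policy values follow Kearns, Mansour and Ng (1999). Bounded densities are the usual assumption of smoothed online learning (Rakhlin, Sridharan and Tewari, 2011).

**The intuitive difficulty of never seeing a state twice.** Passive learning from $n$ examples typically leaves an error rate of order $1/n$. With $n\ll T$, this means many errors in a life of length $T$. The learner must instead concentrate its tests on a small region that contains nearly all its future errors.

The tests are also noisy. To catch every one of $n$ errors, it must repeat each test about $\log n$ times. We will see that the region where this much care is needed has measure about $\mathcal E_n/n$, which explains the threshold $n/\log n$.

**Contribution and outline.** Section 2 defines *learnability in one life*, and Section 3 presents the algorithm **VIGIL**. Section 4 states our main result: for atomless $\mu$,

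$$\sum_n \frac{\mathcal E_n}{n^2}<\infty\quad\Longrightarrow\quad \Pi\text{ is learnable in one life}\quad\Longrightarrow\quad \mathcal E_n=o\Big(\frac n{\log n}\Big).$$

Thus every class of finite VC dimension is learnable. The classical condition $\mathcal E_n=o(n)$ for uniform convergence (Vapnik and Chervonenkis, 1971) is not enough. Section 5 proves the upper bound and Section 6 the lower bounds.

## 2. Setup and Notations

**Setting.** An MDP has a measurable state space $\mathcal S$, an ordered set $\mathcal A$ of $A\ge2$ actions, a kernel $P$, an initial state $s_1$, and rewards in $[0,1]$ with mean $r(s,a)$. We write $P_af(s)=\int f\,dP(\cdot|s,a)$. Logarithms are natural unless a base is shown.

The learner is told the horizon $T$. In each time step it either executes an action or observes one transition of a roll-out. A roll-out starts from the current state and follows a policy and a stopping rule chosen by the learner. It reveals states and rewards, earns nothing, and leaves the current state unchanged.

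The learner knows a probability measure $\mu$ on $\mathcal S$ and a class $\Pi$ of measurable maps $\mathcal S\to\mathcal A$. For measurability, we assume that every $\pi\in\Pi$ is a pointwise limit of a sequence from a countable subclass $\Pi_0$.

Given $\kappa,H\ge1$ and $\gamma\in(0,1]$, we call an MDP *admissible* if it satisfies the following three conditions.

1. **Bounded densities.** $P(\cdot|s,a)\le\kappa\mu$ for all $(s,a)$.
2. **An optimal policy in $\Pi$.** There are measurable $g:\mathcal S\to[0,1]$ and $h:\mathcal S\to[0,H]$, and $\pi^\star\in\Pi$, such that
$$P_ag(s)\le g(s),\qquad r(s,a)+P_ah(s)\le g(s)+h(s)\tag{1}$$
for all $(s,a)$, with both equalities when $a=\pi^\star(s)$.
3. **Sharp action-gaps.** Every action is either *safe* at $s$, meaning $P_ag(s)=g(s)$, or *fatal* at $s$, meaning $P_ag(s)\le g(s)-\gamma$.

Here $g$ is the optimal gain, and (1) is the modified form of the multi-chain optimality equations. Every finite MDP is admissible for some parameters, with $\mu$ uniform and $\Pi$ the set of all policies (Puterman, 1994, Section 9.1; see also Zurek and Chen, 2025).

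### 2.1 Regret Definition

The *active regret* $\mathfrak R_T$ is the optimal expected $T$-step reward from $s_1$, minus the expected reward of the learner.

For a fixed horizon, its worst case is linear for essentially every class. The reason is that an adversary who knows $T$ can hide fatal pairs on a set of measure $1/T$ (Theorem 6(a)). The meaningful question is how many horizons one MDP can spoil. We count them, much as sample complexity counts suboptimal time steps (Kakade, 2003).

**Definition 1.** *Scale $j$ is $\varepsilon$-exceptional, for a learner and an MDP, if $\mathfrak R_T>\varepsilon T$ for some $T\in[2^j,2^{j+1})$. The class $\Pi$ is* learnable in one life *if for all $\kappa,H,\gamma$ and $\varepsilon\in(0,1]$ there are a learner and a finite $K$ such that every admissible MDP has at most $K$ $\varepsilon$-exceptional scales.*

This implies $\limsup_T\mathfrak R_T/T\le\varepsilon$ in every admissible MDP. It also gives a uniform guarantee: if $T=2^j$ with $j$ uniform on $\{1,\dots,J\}$, then $\mathbb E[\mathfrak R_T/T]\le\varepsilon+K/J$.

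### 2.2 Measures of Complexity

For a tuple $Z$ of states, let $N(\Pi,Z)$ be the number of distinct restrictions to $Z$ of policies in $\Pi$.

**Definition 2.** *The VC entropy of $\Pi$ is $\mathcal E_n=\mathbb E\log N(\Pi,Z)$, where $Z\sim\mu^{\otimes n}$.*

This sequence is nondecreasing and subadditive.

Pairs $(x_1,a_1),\dots,(x_k,a_k)$ are *shattered* if the vector $(\mathbb I\{\pi(x_i)=a_i\})_{i\le k}$ takes all $2^k$ values over $\Pi$. The *VC dimension* $d$ is the largest such $k$, which is the usual notion when $A=2$. Sauer's lemma gives $\mathcal E_n\le d\log(An+1)$.

## 3. The VIGIL Algorithm

### 3.1 High-level Description of VIGIL

**VIGIL** keeps a set $V$ of policies that have not been refuted. It favors actions whose refutation would substantially reduce the entropy of $V$, because such actions can turn out to be fatal only a bounded number of times.

Entropy is measured on samples of sizes $n_0<n_1<\cdots$. The *level* of a state is the first sample size at which such an action exists. States of high level are rare, and the algorithm always tests them, with a care that grows with the level.

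Almost all states have level 0. They are tested only during a short initial part of the life. The horizon can be exceptional when one of the boundedly many level-0 mistakes is likely to fall after this initial part and before $T$.

To collect reward, the algorithm follows a random *guide* policy from $V$ for blocks of $L$ steps. Rare *audits* delete guides that perform poorly.

### 3.2 Details of VIGIL

**Parameters.** Set
$$\eta=\frac{\min(\varepsilon,\gamma)}{36},\qquad L=\lceil H/\eta\rceil,\qquad \beta=\frac{\eta}{\kappa L},\qquad\theta=\frac{\beta}{A^2}.$$
Let $\Sigma\subset\Pi$ be a maximal set of *centers* with $\mu(\sigma\ne\sigma')\ge\beta$ for distinct $\sigma,\sigma'$. Put
$$c=\frac{2(L+1)A^{2L+1}\log(2A|\Sigma|)}{\eta^2}.$$
For a power of two $n_0$, write $n_i=2^in_0$ and $G_i=1+\log|\Sigma|+\mathcal E_{n_i}$. Choose the least $n_0$ such that
$$\xi:=\frac{G_0\log n_0}{n_0}+\sum_{i\ge0}\frac{G_i}{n_i}\le\frac{\eta\theta}{24A\kappa c}.\tag{2}$$
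Lemma 7 shows that $\Sigma$ is finite and that $n_0$ exists. Finally, let $\omega=12c\log(n_0)/\eta$.

**Probes.** Let $q^\pi(s,a)$ be the expected average reward of $L$ steps of $\pi$, started after playing $a$ at $s$.

A *probe* at $s$ with confidence $\delta\le1/e$ requests, for each $a$, $\lceil A^{2L}\log(2A|\Sigma|/\delta)/(2\eta^2)\rceil$ roll-outs. Each plays $a$ and then $L$ uniformly random actions. For $\sigma\in\Sigma$, the estimate $\hat q^\sigma(s,a)$ is the mean over these roll-outs of
$$A^L\,\mathbb I\{\text{the }L\text{ actions agree with }\sigma\}\times(\text{their average reward}).$$
A probe uses at most $c\log(1/\delta)$ transitions.

Put $\hat v(a)=\max_\sigma\hat q^\sigma(s,a)$. The probe *clears* $a$ if $\hat v(a)\ge\max_{a'}\hat v(a')-5\eta$.

**Checks.** A *check at level $i$* of an action runs probes with confidences $\max(n_i^{-2^j},T^{-2})$ for $j=1,2,\dots$, and accepts as soon as one clears the action. The probe with confidence $T^{-2}$ is *final*. If it does not clear the action, the check rejects. At level $\infty$ only the final probe is run.

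**Potentials.** The set $V$ is a subset of the countable set
$$\mathcal U=\{(\sigma,\pi)\in\Sigma\times\Pi_0:\ \mu(\pi\ne\sigma)<\beta\}.$$
Let $N(V,Z)$ count the distinct patterns $(\sigma,\pi|_Z)$ of its members. At level $i$, let $Z$ have a length uniform on $\{0,\dots,n_i-1\}$ and independent entries from $\mu$. Define
$$\Psi_i(V)=\mathbb E\log N(V,Z),\qquad V_{s,a}=\{(\sigma,\pi)\in V:\pi(s)=a\},$$
with $\Psi_i(\emptyset)=-\infty$. Action $a$ is *$i$-supported* at $s$ if
$$\Psi_i(V\setminus V_{s,a})\le\Psi_i(V)-\theta.$$
The *level* of $s$ is the least $i$ for which some action is $i$-supported, and $\infty$ if there is none.

**Guides.** To *draw from $V$*, sample $Z$ at level 0 and choose one of the $N(V,Z)$ patterns uniformly. Return the first pair $(\hat\sigma,\hat\pi)\in V$ with that pattern, in a fixed enumeration of $\mathcal U$.

**Algorithm 1 (VIGIL).** Start with $V=\mathcal U$. For decision steps $t=1,2,\dots$, until time runs out:

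1. *Candidate.* Let $i_t$ be the level of $s_t$, with $i_1=\infty$ by convention. If $t\ge2$ and $\hat\pi(s_t)$ is 0-supported, it is the candidate $\tilde a_t$. Otherwise $\tilde a_t$ is the first $i_t$-supported action, or the first action if $i_t=\infty$.
2. *Check.* If $i_t\ge1$ or $t\le T/\omega$, check $\tilde a_t$ at level $i_t$. On rejection, delete $V_{s_t,\tilde a_t}$ from $V$ and let $a_t$ be the first action cleared by the final probe. In all other cases let $a_t=\tilde a_t$.
3. *New block.* If $t=1+(b-1)L$ for an integer $b$, do the following.
   - With probability $b^{-1/2}$, *audit*: run a probe with confidence $\eta/(2b^2)$, and delete all pairs whose center has $\hat q^\sigma(s_t,a_t)<\hat v(a_t)-5\eta$.
   - Draw a new guide $(\hat\sigma,\hat\pi)$ from $V$.
4. Execute $a_t$.

If $V$ becomes empty, act arbitrarily from then on.

## 4. Performance Guarantees

**Theorem 3 (Sufficient condition).** *If $\sum_n\mathcal E_n/n^2<\infty$, then $\Pi$ is learnable in one life. In every admissible MDP there is a set of at most*
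$$K=8\log_2n_0+\frac{2G_0}{\varepsilon\theta}(\log_2\omega+2)$$
*scales outside which* **VIGIL** *has $\mathfrak R_T\le\varepsilon T$ and, with probability at least $1-\varepsilon$, never executes a fatal action. If $\Pi$ has VC dimension $d\ge1$, then for every $\mu$,*
$$K=\tilde O\Big(\frac{d\,\kappa A^2H^3}{\min(\varepsilon,\gamma)^5}\Big),$$
*where $\tilde O$ hides logarithms of the displayed parameters.*

**Corollary 4 (Unknown parameters).** *Under the same condition, there is one learner, knowing only $\Pi$, $\mu$ and $T$, with the following property. In every MDP that is admissible for some parameters, $\mathfrak R_T/T\to0$ outside a set of scales of density zero.*

The lower bounds already hold with $\kappa=2$, $H=1$ and $\gamma=1/2$.

**Theorem 5 (Necessary condition).** *Let $\mu$ be atomless.*

*(a) If $\Pi$ is learnable in one life, then $\mathcal E_n=o(n/\log n)$.*

*(b) Let $\Pi$ consist of all policies that are constant on each part of a countable partition with masses $p_j>0$. Then $\Pi$ is learnable in one life if and only if $\sum_jp_j\log(1/p_j)<\infty$.*

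Every class in (b) has $\mathcal E_n=o(n)$, and hence finite covers in $\mu$-distance. With resets and episodes of fixed length, such covers are enough for learning. Irreversibility therefore changes which classes are learnable.

**Theorem 6 (The form of the guarantee is necessary).** *Let $\mu$ be atomless.*

*(a) Suppose two policies in $\Pi$ differ on a set of positive measure. Then the minimax active regret is $\Omega(T)$ as $T$ ranges over large powers of two.*

*(b) There is an absolute $\varepsilon_0>0$ such that, for each $d$, some class of VC dimension $d$ forces $K\ge\varepsilon_0d$ at accuracy $\varepsilon_0$.*

*(c) For threshold policies on an interval with uniform $\mu$, no learner has $\mathfrak R_T=o(T)$ in every admissible MDP.*

*(d) For the same class, there is a prior over admissible MDPs under which every learner that requests all its roll-outs before its first action has average regret at least $T/250$, at every power of two $T\ge32$.*

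By (c), the exceptional set in Corollary 4 cannot be removed. By (d), choosing *when* to ask makes the difference between learnable and unlearnable.

**Overview of the proof.** We compare **VIGIL** with an *ideal run* in which every candidate is tested exactly and for free. This run does not depend on $T$. It earns nearly optimal reward, and it makes boundedly many level-0 mistakes over its whole infinite length.

**VIGIL** reproduces the ideal run cheaply unless one of those mistakes falls in $(T/\omega,T]$. Each mistake can affect only $O(\log\omega)$ scales in this way.

## 5. Regret Analysis (Proof of Theorem 3)

### 5.1 Preliminary results

**Lemma 7.** *If $\sum_n\mathcal E_n/n^2<\infty$, then $\Sigma$ is finite and (2) holds for every large enough power of two $n_0$.*

**Proof.** Let $u_j=\mathcal E_{2^j}/2^j$. By monotonicity, $u_j\le2\sum_{2^j\le n<2^{j+1}}\mathcal E_n/n^2$, so $(u_j)$ is summable. By subadditivity it is nonincreasing, so $ju_j\to0$.

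Suppose that $\beta n\ge3$ and that $\Pi$ contains $\lceil e^{\beta n/4}\rceil$ policies at mutual distance at least $\beta$. The probability that some two of them agree on $n$ random points is at most $2e^{-\beta n/2}\le1/2$. Hence $\mathcal E_n\ge\beta n/8$. It follows that
$$\log|\Sigma|\le\beta n/4\quad\text{whenever }\beta n\ge3\text{ and }\mathcal E_n<\beta n/8.\tag{3}$$
Such an $n$ exists. The two properties of $(u_j)$ then give $\xi\to0$ as $n_0\to\infty$. ∎

Condition (2) implies $G_i\le n_i$ and $n_0\ge48c/(\eta\theta)$. Note also that $H\le L\le c$.

Call a probe *accurate* if all its estimates are within $\eta$ of the truth. The estimates are unbiased averages of variables in $[0,A^L]$. By Hoeffding's inequality and a union bound, a probe is accurate with probability at least $1-\delta$.

By maximality of $\Sigma$, we can fix $\sigma^\star\in\Sigma$ with $\mu(\sigma^\star\ne\pi^\star)<\beta$. Call a center $\sigma$ *poor* at $(s,a)$ if $q^\sigma(s,a)<P_ag(s)-9\eta$.

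**Lemma 8.** *An accurate probe clears exactly the safe actions. An accurate audit deletes every poor center and keeps $\sigma^\star$.*

**Proof.** Summing (1) along a trajectory gives $q^\pi(s,a)\le P_ag(s)+\eta$ for all $\pi$, and $q^{\pi^\star}(s,a)\ge P_ag(s)-\eta$. Coupling two policies until they first disagree gives
$$|q^\pi-q^{\pi'}|\le\kappa L\,\mu(\pi\ne\pi').\tag{4}$$
For an accurate probe, therefore,
$$P_ag(s)-3\eta\le\hat q^{\sigma^\star}(s,a)\le\hat v(a)\le P_ag(s)+2\eta.$$
A safe action is thus within $5\eta$ of the maximum of $\hat v$. A fatal action is at least $\gamma-5\eta>5\eta$ below it. The display also shows that $\sigma^\star$ is kept. A poor center has $\hat q^\sigma<P_ag(s)-8\eta\le\hat v(a)-5\eta$, so it is deleted. ∎

**Lemma 9 (Entropy potential).** *Let $V\subset\mathcal U$ be nonempty, and let $(\hat\sigma,\hat\pi)$ be drawn from $V$. Then $0\le\Psi_i(V)\le G_i$ for all $i$, and:*

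*(a) $\mu(\text{level}>i)\le2AG_i/n_i$;*

*(b) $\int\mathbb P(\hat\pi(s)\text{ is not 0-supported at }s)\,d\mu(s)\le2A^2\theta+G_0/(n_0\theta)$;*

*(c) deleting all pairs with center in $\Sigma'\subset\Sigma$ lowers $\Psi_0$ by at least $\mathbb P(\hat\sigma\in\Sigma')$.*

**Proof.** The range of $\Psi_i$ follows from $1\le N(V,Z)\le|\Sigma|N(\Pi,Z)$.

Fix $i$, and write $Zs$ for $Z$ extended by $s$. Then $N(V,Zs)=\sum_aN(V_{s,a},Z)$. Define
$$e(s)=\mathbb E\log\frac{N(V,Zs)}{N(V,Z)}\ge0,\qquad w_a(s)=\mathbb E\,\frac{N(V_{s,a},Z)}{N(V,Zs)},$$
so that $\sum_aw_a(s)=1$.

We have $N(V\setminus V_{s,a},Z)\le N(V,Zs)-N(V_{s,a},Z)$. Taking logarithms and using $\log(1-x)\le-x$ gives
$$\Psi_i(V\setminus V_{s,a})\le\Psi_i(V)+e(s)-w_a(s).\tag{5}$$
Because the length of $Z$ is uniform, the integral of $e$ telescopes:
$$\int e\,d\mu=\frac{\mathbb E_{Z'\sim\mu^{\otimes n_i}}\log N(V,Z')-\log N(V,\emptyset)}{n_i}\le\frac{G_i}{n_i}.\tag{6}$$

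(a) Some action has $w_a(s)\ge1/A$. Since $\theta\le1/(2A)$, inequality (5) makes it $i$-supported whenever $e(s)\le1/(2A)$. Apply Markov's inequality to (6).

(b) Take $i=0$. Since $N(V,Zs)\le A\,N(V,Z)$,
$$\mathbb P(\hat\pi(s)=a)\le\mathbb E\,\frac{N(V_{s,a},Z)}{N(V,Z)}\le Aw_a(s).$$
Where $e(s)\le\theta$, each unsupported action has $w_a(s)<2\theta$ by (5). The remaining states have measure at most $G_0/(n_0\theta)$ by (6).

(c) Given $Z$, the deletion multiplies $N(V,Z)$ by $1-\mathbb P(\hat\sigma\in\Sigma'\mid Z)$. Take logarithms and expectations. ∎

### 5.2 The ideal run

The *ideal run* is Algorithm 1 without a time limit and with two changes.

- At every $t$, step 2 is decided by the truth. A safe candidate is played. A fatal candidate is called a *mistake*: the set $V_{s_t,\tilde a_t}$ is deleted and the first safe action is played.
- An inaccurate audit uses the exact values $q^\sigma$ in place of its estimates.

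The law of this process does not depend on $T$. All its actions are safe, so $g(s_t)$ is a martingale.

**Lemma 10.** *In the ideal run:*

*(a) $V$ is never empty, and there are at most $G_i/\theta$ mistakes at level $i<\infty$;*

*(b) $\mathbb P(i_t>i)\le2A\kappa G_i/n_i$ for all $t\ge2$;*

*(c) $\mathbb E\sum_{t\le T}r_t\ge Tg(s_1)-13\eta T-5cn_0\sqrt T/\theta$.*

**Proof.** (a) Take $\pi_m\in\Pi_0$ converging pointwise to $\pi^\star$. For large $m$, dominated convergence gives $(\sigma^\star,\pi_m)\in\mathcal U$. For large $m$, the policy $\pi_m$ also agrees with $\pi^\star$ at the finitely many states visited so far. No mistake has deleted this pair, since $\pi^\star$ is safe. No audit has deleted it, by Lemma 8.

Thus $\Psi_i$ stays in $[0,G_i]$. It never increases, and each level-$i$ mistake lowers it by at least $\theta$.

(b) The set $V$ used at step $t$ is fixed before $s_t$ is drawn. The conditional law of $s_t$ is at most $\kappa\mu$. Apply Lemma 9(a).

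(c) Block $b$ consists of the $L$ steps after $t_b=1+(b-1)L$. Condition on the past up to just before its audit coin. Let $x_b$ be the probability that a draw from the current $V$ has a center that is poor at $(s_{t_b},a_{t_b})$.

By Lemmas 8 and 9(c), an audit lowers $\Psi_0$ by at least $x_b$. Hence $\mathbb E\sum_bb^{-1/2}x_b\le G_0$, and so
$$\mathbb E\sum_{b\le T}x_b\le G_0\sqrt T.\tag{7}$$

Suppose the block is not audited. Consider a shadow trajectory that follows $\hat\pi$ for the $L$ steps. By (4), its expected average reward is at least $g(s_{t_b})-10\eta-x_b$.

Given $\hat\pi$, each shadow state has law at most $\kappa\mu$. By Lemma 9(b) and (2), the probability that some shadow action is not 0-supported for the current $V$ is at most
$$\kappa L\Big(2A^2\theta+\frac{G_0}{n_0\theta}\Big)\le3\eta.$$
Outside this event, the ideal run can be coupled to follow the shadow, with $V$ unchanged, until it makes a level-0 mistake.

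The expected average reward of block $b$ is therefore at least
$$g(s_1)-13\eta-\mathbb Ex_b-b^{-1/2}-\mathbb P(\text{level-0 mistake in block }b).$$
The complete blocks cover at least $T-L$ of the first $T$ steps. By (7) and (a), the total loss beyond $13\eta T$ is at most
$$L\big(1+G_0\sqrt T+2\sqrt T+G_0/\theta\big)\le5cn_0\sqrt T/\theta.\qquad∎$$

### 5.3 Total number of roll-outs

Fix $T\ge n_0^8$. Along the first $T$ steps of the ideal run, perform with fresh randomness the checks that **VIGIL** would request at horizon $T$. Their outcomes do not affect the ideal run. Let $U_T$ count the transitions used by these checks and by the audits.

**Lemma 11.** $\mathbb EU_T\le2\eta T+24c\sqrt T\log(T)/\theta$.

**Proof.** The values of $\log(1/\delta)$ double from one non-final probe to the next. Every check therefore costs at most $6c\log T$.

For a safe candidate, probe $j$ is reached with probability at most $4^{-(j-1)}$. The expected cost at level $i$ is then at most $\sum_j4^{-(j-1)}2^jc\log n_i=4c\log n_i$.

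Consequently a level-$i$ check has expected cost at most $12c\log n_i$, unless it concerns a mistake and $n_i\le\sqrt T$. By Lemma 10(a) and $G_i\le n_i$, there are at most $2\sqrt T/\theta$ such mistakes. Together with the check at $t=1$, they cost at most $18c\sqrt T\log(T)/\theta$.

The other level-0 checks cost at most $(T/\omega)\,12c\log n_0=\eta T$.

For $t\ge2$, Lemma 10(b) shows that $i_t$ is almost surely finite and that
$$\mathbb E\big[\mathbb I\{i_t\ge1\}\log n_{i_t}\big]\le\mathbb P(i_t>0)\log n_0+\sum_{i\ge0}\mathbb P(i_t>i)\le2A\kappa\xi.$$
By (2), the other checks at positive levels cost at most $24A\kappa c\,\xi T\le\eta T$.

Finally, there are at most $2\sqrt T$ audits in expectation. Each costs at most $c\log(2T^2/\eta)\le3c\log T$. ∎

### 5.4 Upper bound on the regret

Couple **VIGIL** with the ideal run and the checks above. By Lemma 8, they take the same actions unless one of the following events occurs.

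1. An audit is inaccurate. This has probability at most $\sum_b\eta/(2b^2)\le\eta$.
2. A final probe is inaccurate. This has probability at most $1/T$.
3. A non-final probe clears a fatal candidate. By Lemma 10(a), this has probability at most $\sum_i(G_i/\theta)\,2n_i^{-2}\le2\xi/\theta\le\eta$.
4. The ideal run makes a level-0 mistake at a step in $(T/\omega,T]$. Call the probability of this event $p_T$.

Outside these events, **VIGIL** executes no fatal action and earns at least $\sum_{t\le T}r_t-U_T$. By (1), the optimal reward is at most $Tg(s_1)+H$. Lemmas 10 and 11 now give
$$\mathfrak R_T\le(17\eta+p_T)T+31\,cn_0\sqrt T\log(T)/\theta.$$
We have $c/\theta\le\eta n_0/48$, $n_0^2\le T^{1/4}$ and $\log T\le(4/e)T^{1/4}$. The last term is therefore at most $\eta T$, and
$$\mathfrak R_T\le(\varepsilon/2+p_T)\,T.$$
Both conclusions of the theorem thus hold whenever $p_T\le\varepsilon/2$.

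For $T$ in scale $j$, the interval $(T/\omega,T]$ lies in the window $(2^j/\omega,2^{j+1})$. Each step belongs to at most $\log_2\omega+2$ such windows. The ideal run is the same for all $T$, and it makes at most $G_0/\theta$ level-0 mistakes. Hence
$$\sum_j\ \max_{2^j\le T<2^{j+1}}p_T\le\frac{G_0}{\theta}(\log_2\omega+2).$$
At most $2/\varepsilon$ times this many scales contain a $T$ with $p_T>\varepsilon/2$. Adding the $8\log_2n_0$ scales below $n_0^8$ gives the stated $K$.

For VC dimension $d$, Sauer's lemma and (3) give $\log|\Sigma|=\tilde O(d)$. Moreover,
$$\xi=O\big((d\log(An_0)+\log|\Sigma|)\log(n_0)/n_0\big).$$
So $\log c$, $\log n_0$ and $\log\omega$ are all $\tilde O(L)$, and $G_0=\tilde O(dL)$. Substituting into $K$ completes the proof. ∎

**Proof of Corollary 4.** Let $K_m$ be the bound for $\kappa=H=m$ and $\varepsilon=\gamma=1/m$. Choose $j_1<j_2<\cdots$ with $j_m\ge m(K_1+\dots+K_m)$. Use the $m$-th learner on the scales in $[j_m,j_{m+1})$, and call such a scale bad if it is $1/m$-exceptional.

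A given MDP is admissible for all $m\ge m_0$. For $J\in[j_m,j_{m+1})$, at most $j_{m_0}+J/m$ scales up to $J$ are bad. The bad scales thus have density zero, and $\mathfrak R_T/T\to0$ outside them. ∎

## 6. Lower Bounds (Proofs of Theorems 5 and 6)

### 6.1 Hidden traps

Split $\mathcal S$ into sets $\mathcal G$ and $\mathcal B$ of measure $1/2$, with $s_1\in\mathcal G$. Put $\nu=\mu(\cdot|\mathcal G)$. For $D\subset\mathcal G\times\mathcal A$, the MDP $M_D$ pays 1 in $\mathcal G$ and 0 in $\mathcal B$. Its next state is drawn

- from $\mu(\cdot|\mathcal B)$ if $s\in\mathcal B$;
- from $\mu$ if $(s,a)\in D$;
- from $\nu$ otherwise.

If some $\pi\in\Pi$ avoids $D$, then $M_D$ is admissible with $g=\mathbb I_{\mathcal G}$, $h=0$, $\kappa=2$ and $\gamma=1/2$. The regret is then the expected number of unrewarded time steps.

An *early fall* is a real transition from $\mathcal G$ to $\mathcal B$ within the first $T/2$ time steps. Its probability is at most $2\mathfrak R_T/T$.

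A *trap* on $C\subset\mathcal G$ with action $a$ and sign $y$ is the set $C\times\{a\}$ if $y=0$, and $C\times(\mathcal A\setminus\{a\})$ if $y=1$. A policy avoids it exactly when $\mathbb I\{\pi=a\}=y$ on $C$. Throughout this section, horizons are powers of two and at least 32.

**Lemma 12.** *Let $(D,C,a)$ be random, with $M_D$ admissible, $\nu(C)\ge1/T$, and $D$ disjoint from $C\times\mathcal A$. Suppose that in $M_D$, on average over this triple, the regret is at most $T/150$ and the expected number of simulated actions in $C$ is at most $\ell/25$. Add a trap on $C$ with action $a$ and an independent fair sign. Then the learner falls early from $C$ with probability at least $2^{-\ell}/40$.*

**Proof.** In $M_D$, generate the successive real states in $\mathcal G$ after $s_1$ from an independent sequence $X_1,X_2,\dots\sim\nu$. We use three facts.

- With probability at least $1-4/150$, at most $T/4$ time steps are unrewarded. The learner has then acted at $X_1,\dots,X_{T/4-1}$ by time $T/2$.
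- One of these points lies in $C$ with probability at least $1-e^{-7/32}>0.19$.
- More than $\ell$ actions are simulated in $C$ with probability at most $0.04$.

So with probability at least $0.1$, the first real action in $C$ occurs by time $T/2$, after at most $\ell$ simulated ones.

Since $\mu\ge\nu/2$, adding the trap multiplies the likelihood of each such history, up to the choice of that action, by at least $2^{-\ell}$. One of the two signs makes the action fatal. It then causes a fall with probability $1/2$. ∎

### 6.2 The entropy threshold

Let $\bar\nu$ be the product of $\nu$ and the uniform law on $\mathcal A$. Let $\rho_k$ be the probability that $k$ independent pairs from $\bar\nu$ are shattered, with $\rho_0=1$.

**Lemma 13.** *Suppose $\rho_k>\alpha\rho_{k-1}$, where $\alpha>0$ and $k\ge Jm$. For any $J$ sufficiently large horizons, there is a prior over admissible MDPs under which every learner has, at each of these horizons $T$, average regret at least*
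$$\min\{1,\alpha\log_2(2m)\}\,T/1280.$$

**Proof.** By monotone convergence, the strict inequality also holds for a finite subclass of $\Pi_0$. We work with that subclass.

Partition $\mathcal G$ into the finitely many parts on which all its policies are constant, and discard null parts. For each horizon $T$, cut every part into cells of $\nu$-measure in $[1/T,2/T]$.

*The prior.* Draw $(x_i,a_i)_{i\le k}$ from $\bar\nu^{\otimes k}$ conditioned on being shattered. The $x_i$ then lie in distinct parts. Assign $m$ different indices to each horizon. For an assigned index $i$, let $C_i$ be the cell containing $x_i$ in the partition for its horizon.

Independently with probability $1/2$, place a trap on $C_i$ with action $a_i$ and a fair sign. By shattering, some policy avoids all the traps.

*One trap.* Fix a horizon $T$, and write the average regret as $uT$. We may assume $u\le1/1280$. For an index $i$ of this horizon, condition on all variables of the other indices. They determine the MDP $M^{-i}$ without trap $i$.

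The pair $(x_i,a_i)$ then has law $\bar\nu$ conditioned on completing a shattered tuple. Let $\lambda$ be the $\bar\nu$-measure of that event. The other pairs have density $\lambda/\rho_k$, supported on shattered $(k-1)$-tuples. Therefore
$$\mathbb P(\lambda<\alpha/2)\le\frac{\alpha\rho_{k-1}}{2\rho_k}\le\frac12.$$
The average regret in $M^{-i}$ is at most $2uT$. With probability at least $1/4$, we thus have both $\lambda\ge\alpha/2$ and regret at most $8uT\le T/150$ in $M^{-i}$.

On that event, $C_i$ equals any given cell with probability at most $4/(\alpha T)$. Every simulated action is an unrewarded step, so the expected number of simulated actions in $C_i$ is at most $32u/\alpha$. Lemma 12 applies with $\ell=800u/\alpha$.

*All traps.* Falls from different $C_i$ are disjoint events. Hence
$$\frac1{640}\ge2u\ge m\cdot\frac12\cdot\frac14\cdot\frac{2^{-\ell}}{40}.$$
This gives $\ell\ge\log_2(2m)$, that is, $u\ge\alpha\log_2(2m)/800$. ∎

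Because $\mathfrak R_T\le T$, average regret at least $uT$ implies $\mathfrak R_T>uT/2$ with prior probability at least $u/2$. Consequently:

$(\ast)$ If the average regret is at least $uT$ at $J$ distinct powers of two, some MDP has at least $uJ/2$ scales that are $u/2$-exceptional.

**Proof of Theorem 5(a).** Fix $\tau\in(0,1)$. Suppose that $\rho_k>(\tau/\log k)\rho_{k-1}$ for infinitely many $k$. Apply Lemma 13 with $J=m=\lfloor\sqrt k\rfloor$. It gives $u\ge\tau/2560$ with $J$ unbounded, which contradicts learnability by $(\ast)$.

So $\rho_k\le(\tau/\log k)\rho_{k-1}$ for all large $k$. For large $n$, put $k_0=\lceil\sqrt n\rceil$ and $z=2\tau/\log n\le1$. Then $\rho_k\le z^{k-k_0}$ for every $k$.

A finite set system has at most as many members as it has shattered subsets (Pajor, 1985). Apply this to the graphs of the policies restricted to $Z\sim\nu^{\otimes n}$:
$$\mathbb EN(\Pi,Z)\le\sum_k\binom nkA^k\rho_k\le z^{-k_0}(1+Az)^n.$$
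By Jensen's inequality, the entropy under $\nu$ is at most $(2A\tau+o(1))\,n/\log n$.

The same holds with $\mathcal G$ and $\mathcal B$ exchanged. Since $N(\Pi,Z)\le N(\Pi,Z\cap\mathcal G)\,N(\Pi,Z\cap\mathcal B)$, the entropy $\mathcal E_n$ is at most the sum of these two entropies. Let $\tau\to0$. ∎

**Proof of Theorem 5(b).** We have $\mathcal E_n\le\log A\sum_j\min(1,np_j)$, and
$$\sum_n\min(1,np)/n^2\le p\,(3+\log(1/p)).$$
Finite Shannon entropy therefore suffices, by Theorem 3.

Now suppose the entropy is infinite. Let $\mathcal G$ contain half of each part. Choose disjoint finite index sets $I_1,I_2,\dots$, each with $\sum_{j\in I}p_j\log_2(1/p_j)\ge2$. Give each set its own large horizon, and cut the $\mathcal G$-halves of its parts into cells as above.

Independently in each of these parts, choose a cell $C_j$ with probability proportional to its measure. With probability $1/2$, place a trap on it with the first action and a fair sign. The resulting MDP is always admissible.

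Fix a set $I$ with horizon $T$, and suppose the average regret is at most $T/300$. Let $u_jT$ be the expected number of simulated actions in part $j$, so that $\sum_{j\in I}u_j\le1/300$.

Given that trap $j$ is absent, the average regret is at most $T/150$, and the expected number of simulated actions in $C_j$ is at most $4u_j/p_j$. Lemma 12 applies with $\ell_j=100u_j/p_j$. Summing the probabilities of early falls gives $\sum_{j\in I}2^{-\ell_j}/80\le1/150$.

The inequality $\log_2x\le x$, at $x=2^{-\ell_j}/p_j$, now yields
$$\sum_{j\in I}p_j\log_2(1/p_j)\le\sum_{j\in I}\big(p_j\ell_j+2^{-\ell_j}\big)\le\tfrac13+\tfrac{80}{150}<2.$$
This is a contradiction. The average regret therefore exceeds $T/300$ at infinitely many horizons, and $(\ast)$ applies. ∎

### 6.3 Proof of Theorem 6

**(a)** Choose $\mathcal G$ to meet the disagreement set in positive measure, so that $\rho_1>0$. Apply Lemma 13 with $k=J=m=1$ and $\alpha=\rho_1/2$.

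**(b)** Take $A=2$ and cut $\mathcal G$ into $d$ parts of equal measure. Let $\Pi$ consist of the policies that are constant on each part and play the first action on $\mathcal B$.

For $k=\lceil d/2\rceil$ we have $\rho_k/\rho_{k-1}=1-(k-1)/d>1/2$. Apply Lemma 13 with $m=1$ and $J=k$, and then $(\ast)$.

For the last two parts, let $\mathcal G=[0,1]$, $\mathcal B=(1,2]$ and $s_1=0$. The policies are $\pi_\vartheta(s)=\mathbb I\{s\ge\vartheta\}$ for $\vartheta\in[0,1]$.

**(c)** Suppose a learner has regret $o(T)$ in every admissible MDP. We construct increasing sets $D_j$ and nested closed intervals $I_j$. The traps of $D_j$ will lie outside $I_j$ and be avoided by every threshold in $I_j$. Start with $D_0=\emptyset$, $I_0=[0,1]$ and $T_0=1$.

Choose $T=T_{j+1}\ge1000\,T_j$ so large that

- the regret in $M_{D_j}$ is at most $|I_j|T/150$;
- the open middle third of $I_j$ contains at least $|I_j|T/4$ disjoint intervals of length $1/T$.

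In one of these intervals, the expected number of simulated actions is at most $1/25$. By Lemma 12 with $\ell=1$, a trap there with a suitable sign causes an early fall with probability at least $1/80$. Add it to obtain $D_{j+1}$. Let $I_{j+1}$ be the outer third of $I_j$ whose thresholds avoid it.

The threshold in $\bigcap_jI_j$ avoids $D=\bigcup_jD_j$, so $M_D$ is admissible. The traps added after stage $j$ have total length at most $1/(999\,T_j)$. They change the law of the first $T_j$ time steps by at most $1/999$ in total variation. Hence $\mathfrak R_{T_j}\ge T_j/200$ in $M_D$ for all $j\ge1$, a contradiction.

**(d)** Draw $\vartheta$ uniformly, and make every action other than $\pi_\vartheta(s)$ fatal on $\mathcal G$. Cut $[0,1]$ into $T$ equal cells, and tell the learner the cell $C$ that contains $\vartheta$.

Generate the simulated states in $\mathcal G$ from one independent uniform sequence, and the real ones from another. With probability at least $1/4$, none of the first $T$ terms of the former lies in $C$. Independently, with probability at least $0.19$, one of the first $T/4-1$ terms of the latter does.

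On these events, the first real state in $C$ and the threshold $\vartheta$ are independent and uniform in $C$, and the earlier history says nothing more about them. If the learner acts at that state, it errs with probability at least $1/4$ and then falls with probability $1/2$. If it falls there, or never gets to act there, it earns at most $T/4$.

Its average regret is thus at least $\frac14\cdot0.19\cdot\frac18\cdot\frac34\,T\ge T/250$. ∎

## 7. Conclusion

Roll-outs from the current state remain useful when no state is ever seen twice. For every class of finite VC dimension, and for many larger classes, a learner can spend an arbitrarily small fraction of its life on roll-outs and still compete with the optimal policy, at all but boundedly many scales. The boundary of this phenomenon lies at VC entropy $n/\log n$.

**Limitations.** The guarantee is $\varepsilon T$ outside exceptional scales, and Theorem 6 rules out a sublinear bound at all horizons. **VIGIL** needs to know $\mu$ and is not computationally efficient. The horizon $n_0^8$ from which our analysis applies is exponential in $H/\min(\varepsilon,\gamma)$.

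**Perspective.** Our two general conditions leave undecided the classes with $\mathcal E_n=o(n/\log n)$ and $\sum_n\mathcal E_n/n^2=\infty$, apart from state aggregations. It is also open how the threshold changes when $\mu$ is unknown, when action-gaps are not sharp, or when $\Pi$ contains no optimal policy.
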